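# A Tight Running Time Lower Bound for Pareto Optimization of the Ratio of Monotone Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

PORM is an anytime algorithm for minimizing $f/g$, where $f$ is monotone submodular and $g$ is monotone. From its random start, it reaches the guarantee of the greedy algorithm GreedRatio in $O\big(\frac{n^2}{1-\kappa_f}(1+\log\frac{f_{\rm init}}{f_{\min}})\big)$ expected iterations. We prove that this bound is tight up to a constant factor in all its parameters simultaneously. The result covers every curvature with $1/(1-\kappa_f)\le 2^{\lfloor n^{0.01}\rfloor}$ and every order of $\log(f_{\rm init}/f_{\min})$ from $\log n$ to $n^{0.01}$, and uses a non-submodular $g$. We also show that, for curvature sufficiently close to 1, PORM can need $2^{\Omega(n)}$ iterations to reach any prescribed approximation ratio even when $g(X)=|X|$. GreedRatio solves all these instances exactly.

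## 1 Introduction

Ratios of set functions arise in tasks such as F-measure maximization. Bai *et al.* [2016] analyzed GreedRatio for two monotone submodular functions. Qian *et al.* [2017] allowed any monotone denominator and proposed PORM, which evolves an archive of trade-offs between small $f$ and large $g$. They proved that PORM reaches their guarantee for GreedRatio within

$$\mathbb E[T]\le en(3n-1)\Big(1+\frac{1}{1-\kappa_f}\Big(1+\log\frac{f_{\rm init}}{f_{\min}}\Big)\Big)\tag{1}$$

iterations. Here $\kappa_f$ is the curvature of $f$, $f_{\rm init}$ is its value at the initial solution, and $f_{\min}$ is its smallest singleton value.

Both numerical factors in Eq. (1) come from a drift estimate for the time to reach the empty set, and they look like artifacts of that estimate. If $\kappa_f<1$, then $f$ is strictly increasing. The (1+1) EA, which uses the same mutation and keeps one solution, then minimizes $f$ in $O(n\log^2n)$ iterations whatever its values [Lengler *et al.*, 2019]. For modular $f$ it needs $O(n\log n)$ [Droste *et al.*, 2002]. PORM never discards its smallest $f$ value either, so one might expect the archive to cost only a factor of $n$.

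In this paper, we show that both factors are necessary. Our main results are:

- Eq. (1) is attained up to a constant factor whenever $1/(1-\kappa_f)\le2^{\lfloor n^{0.01}\rfloor}$ and $\log(f_{\rm init}/f_{\min})$ has order between $\log n$ and $n^{0.01}$. The denominator used is monotone but not submodular (**Theorem 1**).
- With $g(X)=|X|$ and $\kappa_f<1$ sufficiently close to 1, PORM can need $2^{\Omega(n)}$ iterations to reach any prescribed approximation ratio (**Theorem 2**).

We know of no earlier lower bound for Eq. (1). For the underlying algorithm GSEMO, tight bounds are known on particular benchmarks, such as $\Theta(n^2\log n)$ on COCZ [Doerr *et al.*, 2025] and $\Theta(n^3)$ on LOTZ [arXiv:2612.50047]. These involve neither curvature nor weights. Slowdowns are known to result from additional objectives on plateau functions [Brockhoff *et al.*, 2007], and from larger populations on single monotone objectives [Lengler and Zou, 2021].

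Our first construction borrows long paths [Horn *et al.*, 1994], rank functions with many sets of low rank [Balcan and Harvey, 2011], and mixing with a modular function to set the curvature [Iyer *et al.*, 2013]. As in [Doerr *et al.*, 2025], one factor of $n$ comes from an archive of linear size. Our second construction adapts the HotTopic functions of Lengler and Steger [2018].

## 2 Ratio Minimization and PORM

Let $|V|=n$, and let $f,g:2^V\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=g(\emptyset)=0$. The function $f$ is submodular, with $f(v)>0$ for all $v\in V$. Its curvature is
$$\kappa_f=1-\min_{v\in V}\frac{f(V)-f(V\setminus\{v\})}{f(v)}.$$
We write $OPT=\min_{X\ne\emptyset}f(X)/g(X)$.

GreedRatio repeatedly adds the element with the smallest ratio of marginal gains, until no element increases $g$, and returns its best prefix.

We call $X$ *lighter* than $X'$ if $f(X)<f(X')$. It *weakly dominates* $X'$ if $f(X)\le f(X')$ and $g(X)\ge g(X')$, and *dominates* $X'$ if in addition one inequality is strict.

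**Algorithm 1** PORM [Qian *et al.*, 2017]

1. Draw $X_0\subseteq V$ uniformly and set $P=\{X_0\}$.
2. In each iteration, choose a parent uniformly from $P$. Flip each of its $n$ bits independently with probability $1/n$ to obtain $X'$.
3. If no member dominates $X'$, delete the members that $X'$ weakly dominates and insert $X'$.
4. After an insertion, keep at most three members of size $|X'|$: those with the smallest $f$, the largest $g$ and the smallest $f/g$.
5. When stopped, return the member with the smallest ratio.

The members of $P$ have distinct $g$ values, and heavier members have larger $g$.

When a singleton is optimal, the approximation factor in Theorems 1 and 2 of [Qian *et al.*, 2017] equals 1. In that case GreedRatio is exact, and Eq. (1) bounds the expected time for PORM to find an optimum.

## 3 A Tight Instance

Throughout, $n$ is sufficiently large, $k=\lfloor n^{0.01}\rfloor$, and all implicit constants are absolute.

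**Theorem 1.** *Let $\kappa\in[0,1)$ satisfy $1/(1-\kappa)\le2^k$, and let $m$ be an integer with $\log n\le m\le k$. There are a monotone submodular $f$ with $\kappa_f=\kappa$ and a monotone $g$ such that:*

1. *A singleton is optimal.*
2. *$\log(f_{\rm init}/f_{\min})$ is always at most $O(m)$, and is $\Theta(m)$ with probability $1-o(1)$.*
3. *With probability at least $2/5$, all solutions held by PORM during its first $\Omega(n^2m/(1-\kappa))$ iterations have ratio at least $16^m\cdot OPT$.*

*Hence PORM needs $\Theta(n^2m/(1-\kappa))$ expected iterations to reach the guarantee of GreedRatio.*

Taking $\kappa=0$ shows that the logarithmic factor is necessary even for modular $f$. Taking $m=\lceil\log n\rceil$ shows that the curvature factor is necessary even when $f_{\rm init}/f_{\min}$ is polynomial.

The proof idea is to keep interrupting the lightest solution on its way to $\emptyset$. The function $g$ guides a group of solutions along a long path. They share their progress through mutation, so they move faster than a single solution can. At regular intervals they produce a set slightly lighter than the current lightest one, but with a full supply of expensive elements. We arrange $\Theta(m/(1-\kappa))$ such resets, at an average cost of $\Omega(n^2)$ iterations each.

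**The ground set.** Put
$$s=k^3,\qquad w=10^5s,\qquad L=\max\Big\{1,\Big\lfloor\frac{\kappa}{64(1-\kappa)}\Big\rfloor\Big\}.$$
Then $\frac1{256(1-\kappa)}\le L\le2^k$. Partition $V$ into an element $z$, a block $C_0$ of size $k^{24}$, blocks $C_1,\dots,C_m$ of size $s^3$ each, and the remainder $D$. Let $C=V\setminus D$, so $|C|\le2k^{24}$. The *core* of $X$ is $X\cap(C\setminus\{z\})$, and its *height* is $|X\cap D|$.

Define a modular weight $\omega$. It gives $z$ weight $n$, each element of $C_j$ weight $\omega_j=16^{-j}$, and each element of $D$ weight $\mu=\omega_m^2/(2n)$.

**The path.** In each $C_j$ with $j\ge1$, choose sets $F_{j,1},\dots,F_{j,L}$ of size $4s$ such that consecutive sets are disjoint and any two share at most $s/8$ elements. They can be chosen one at a time. Indeed, a random candidate meets its predecessor with probability at most $16/s$, and overlaps a given set too much with probability at most $2^{4s}(4/s^2)^{s/8}\le2^{-s}$.

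List these sets in lexicographic order of $(j,i)$ as $F_1,\dots,F_{mL}$, and put $F_0=C_0$. Let $u_0,u_1,\dots$ consist of $s+1$ symbols $*$, followed by the elements of $F_1$, then those of $F_2$, and so on. For indices from $-1$ to $8smL$, define the *path sets*
$$Y_{2i}=\{u_{i+1},\dots,u_{i+s}\},\qquad Y_{2i+1}=\{u_{i+1},\dots,u_{i+s+1}\}.$$
The symbols $*$ stand for arbitrary distinct elements of $C_0$. Neither objective will distinguish between these choices. Note that $Y_t\subseteq F_\ell$ for $8s\ell-6s\le t\le8s\ell$.

Put $T_j=8sL(j-1)$ and $b_j=T_j+2s+3$. For $t\ge1$ we have $\omega(Y_t)\le\omega(Y_{t-2})$, with strict inequality exactly when $T_j<t\le T_j+2s+1$ for some $j$. We call these indices, together with $-1$ and $0$, *drops*. Each $b_j$ is odd and is not a drop.

**Lemma 1.** *For $t<t'$, at least $\min\{\lceil t'/2\rceil-\lceil t/2\rceil,\ s/2\}$ elements of $Y_{t'}$ lie outside $Y_t\cup C_0$. Consequently:*

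*(a) Adding at most $3k$ elements to $Y_t$ covers no $Y_{t'}$ with $t'>t+7k$.*

*(b) The path sets are distinct, and one that differs from $Y_t$ in a single element has index at most $t+1$.*

*Proof.* If the two intervals of positions overlap, their union lies within two consecutive sets $F_\ell$. Its entries are then distinct, and $\lceil t'/2\rceil-\lceil t/2\rceil$ positions are new.

Otherwise $Y_{t'}$ has no $*$. Each interval meets at most two of the listed sets, so $Y_t$ and $Y_{t'}$ share at most $4\cdot s/8$ elements. The consequences follow, since the size of $Y_t$ determines the parity of $t$. □

**Definition 1 (The Numerator).** Let $R=s/4$ and $r_i=R-is/(16L)$. Put $\rho_0(Y)=\min\{|Y|,R\}$ and, for $j\ge1$,
$$\rho_j(Y)=\min\Big\{|Y|,\ R,\ \min_{1\le i\le L}\big(r_i+|Y\setminus F_{j,i}|\big)\Big\}.$$
With $[\cdot]$ denoting an indicator, define
$$\varphi(X)=\min\Big\{n,\ n[z\in X]+\mu[X\ne\emptyset]+\sum_{j=0}^m(\omega_j-\mu)\rho_j(X\cap C_j)\Big\},$$
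and $f=(1-\kappa)\omega+\kappa\varphi$.

**Lemma 2.** *The function $f$ is monotone submodular, with $\kappa_f=\kappa$ and $f_{\min}=\mu$. Suppose that $|X\cap F_\ell|\ge s/4$, and that $X'$ misses $z$ and has as its core a path set inside $F_{\ell'}$, where $\ell'>\ell$. Then $X'$ is lighter than $X$.*

*Proof.* To check the submodularity of $\rho_j$ at $Y,Y'$, consider the terms attaining the two minima.

- If they are the same term, use that this term is affine.
- If $\rho_j(Y)=|Y|$, use $\rho_j(Y\cap Y')\le|Y\cap Y'|$ and $\rho_j(Y\cup Y')\le\rho_j(Y')+|Y\setminus Y'|$.
- If $\rho_j(Y)=R$, use monotonicity and $\rho_j\le R$.
- If they are the terms $i\ne i'$, then $r_i+r_{i'}\ge R+s/8$ gives
$$\rho_j(Y\cup Y')+\rho_j(Y\cap Y')\le R+\tfrac s8+|Y\setminus F_{j,i}|+|Y'\setminus F_{j,i'}|\le\rho_j(Y)+\rho_j(Y').$$

Sums and truncations preserve monotone submodularity. Since $\varphi(v)=\omega(v)$ for every $v$, we have $\varphi\le f\le\omega$ and $f(v)=\omega(v)$. Also $f(V)-f(V\setminus\{v\})\ge(1-\kappa)\omega(v)$, with equality for $v\ne z$. Thus $\kappa_f=\kappa$.

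For the last claim, we may assume $X\subseteq F_\ell\subseteq C_j$. Then $\rho_j(X)=r_i$ if $F_\ell=F_{j,i}$, and $\rho_j(X)=R$ if $\ell=0$. If $F_{\ell'}$ is in a later block,
$$f(X')\le(s+2)\omega_j/16<(3s/16)(\omega_j/2)\le f(X).$$
If it is in the same block, then $L\ge2$, so $L\le\kappa/(64(1-\kappa))$ and
$$f(X)-f(X')\ge\kappa\,\frac{\omega_j}2\,\frac{s}{16L}-(1-\kappa)(s+2)\omega_j>0.\qquad\square$$

Since $\mu n<\omega_m$, three further facts follow from the definition:

- Sets missing $z$ are lighter than sets containing $z$.
- Sets containing $z$ are ordered by $f$ first according to core weight, then according to height.
- Adding an element of $C$ makes a set heavier, however its height changes.

**Definition 2 (The Denominator).** Let $a=\lfloor|D|/2-n^{0.6}\rfloor$ and $A=a+w+1$. Write $\langle t,p\rangle$ for any set containing $z$ with core $Y_t$ and height $p$. Such a set is *admissible* if

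- $a\le p<A$, or
- $p=A$ and $t$ is a drop, or
- $p<a$ and $t\in\{b_1,\dots,b_m\}$.

Its *key* is $(t\bmod2,p,t)$ if $p<A$, and $(t\bmod2,A,0)$ if $p=A$. Keys are ordered lexicographically. A set is *live* if it has an admissible subset, and its key is the largest key of such a subset.

Put $g(\emptyset)=0$, and $g(X)=1$ for all other sets that are not live. On live sets, $g$ is a strictly increasing function of the key with values in $[G,(1+\eta)G]$. Here $G=4n/\omega_m$, and $\eta\in(0,1]$ is so small that $f(X)<f(X')$ implies $(1+\eta)f(X)<f(X')$.

This $g$ is monotone. Live sets have $n\le f\le2n$, so their ratios lie in $[\omega_m/8,\omega_m/2]$, and lighter live sets have smaller ratios. Other sets meeting $C$ have ratio at least $\omega_m$. Therefore $OPT=\mu$, attained by any single element of $D$, and
$$X\cap C\ne\emptyset\ \Longrightarrow\ \frac{f(X)}{g(X)}\ge16^m\cdot OPT\quad\text{and}\quad\log\frac{f(X)}{f_{\min}}=\Theta(m).\tag{2}$$

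An index $t$ is *capped* if $P$ has a member with key $(t\bmod2,A,0)$ that is no heavier than $\langle t,A\rangle$. We call that member a *cap*. Caps keep unwanted elements out of the archive.

**Lemma 3.** *Suppose the key of $X$ is attained by an admissible proper subset $\langle t,p\rangle$, and $t$ is capped. Then $X$ is dominated by the cap.*

*Proof.* The key of the cap is at least that of $X$. If the core of $X$ is larger than $Y_t$, then $X$ is heavier than the cap. Otherwise $X$ has height above $p$, so $p$ is the largest admissible height for $t$. If $p=A$, then $X$ is again heavier. If $p=A-1$, then $X$ is at least as heavy and has a smaller key. □

## 4 Running Time of PORM

We embed PORM in continuous time by letting each member produce offspring at rate 1. This does not change the distribution of the sequence of archives. "Time" refers to this clock, and iterations occur at rate $|P|$. A member flips a specified bit and no other at rate at least $1/(en)$.

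There is at most one member with $g=1$, called the *stray*. The stray and the live members of height at least $a-3k$ are *active*. A *control mutation* is a mutation of an active member that flips an element of $C$.

The run is divided as follows.

- In the *start-up*, the *current core* is the core of the lightest live member. The start-up ends when this core is $Y_{-1}$ and the archive is settled, as defined below.
- Afterwards, $\theta$ is the largest $t$ such that a live set $\langle t,p\rangle$ has entered the archive, and the current core is $Y_\theta$. For $1\le j\le m$, *critical period* $j$ is the time when $T_j-s\le\theta\le b_j$. *Neutral period* $j$ is the time when $b_j<\theta<T_{j+1}-s$.

A *current set* contains $z$ and has the current core. During the start-up, its admissible heights are taken to be $a,\dots,A$. The archive is *filled* if it has a current set at every admissible height $p\ge a-1$. It is *settled* if, in addition, it has a stray of height below $a-2k$ that is lighter than all current sets of height at least $a-k$.

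A *life* begins when an offspring of a live member becomes the stray. It continues while the stray is replaced only by its own offspring. At its beginning we mark $\lceil s/2\rceil$ elements of the parent that lie in one $F_\ell$, where $\ell\le\lceil\theta/(8s)\rceil$. In the start-up we take $\ell=0$.

By Chernoff and union bounds, the following holds with probability $1/2-o(1)$. We condition on it.

- **(R0)** $X_0$ contains $z$ and at least $k^{24}/3$ elements of $C_0$. Its height is in $[A,a+2n^{0.6}]$, and it misses more than $2k$ elements of every $Y_t$ with $t\ge2s$.

We observe the run until $\theta\ge T_{m+1}-s$, or $n^32^k$ iterations have passed, or one of the following conditions is violated.

- **(R1)** No mutation flips more than $k$ bits.
- **(R2)** In the start-up and the critical periods, every control mutation occurs in a settled archive and flips exactly one element of $C$.
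- **(R3)** When the current core in the start-up is down to $s+1$ elements of $C_0$, it has no other elements, and there is a stray missing $z$.
- **(R4)** Within each life, the stray's own accepted mutations add at most $k$ elements of $C$ in total and delete at most $s/8$ marked elements.

All statements below concern the observed part of the run. Every waiting time is cut off when the observation ends.

By (R1) and (R4), the stray always keeps at least $s/4$ marked elements. Thus every member meets $C$, and Eq. (2) applies. It remains to show that the observation is long.

**Lemma 4.** *Line 4 of PORM deletes nothing, and at most $3w$ members are active. Once a current set of admissible height is generated, the archive keeps one at that height until the current core changes. After the start-up:*

*(i) There is a stray missing $z$. Every live member is some $\langle t,p\rangle$ with $t\le\theta$. It is admissible unless $t=\theta$ is a drop and $p>A$.*

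*(ii) Every $t<\theta$ is capped. So is $\theta$, unless it is a drop and the archive is unsettled.*

*(iii) The index $\theta$ increases by at most $7k$ at a time, and only through control mutations. In critical periods it increases by one at a time.*

*Proof.* We use induction over the iterations. First note that line 4 deletes nothing if at most two live members have the size in question. The stray has the smallest $f$, the lighter live member has the smallest ratio, and the heavier one has the largest $g$.

**[Start-up]** Until the first control mutation there is only one core. In a settled archive with current core $Y$, the current set of height $A$ contains some $\langle-1,A\rangle$ and so has the largest possible key. The live members are therefore exactly $w+2$ current sets. Consider the next control mutation.

- If it adds an element to a live member, the offspring is dominated by the member of height $A$.
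- If it acts on the stray, the offspring has height below $a-k$ and is not live, by (R0). It can be accepted only if the flip in $C$ was a deletion. Until the next control mutation its descendants stay below height $a$, so they are not live either.
- If it deletes $z$ from a live member, no live set results before the next control mutation.
- If it deletes $v\in Y$ from a live member, then $Y\setminus\{v\}$ is the only new core that can become live before the next control mutation.

Hence all cores are subsets of $X_0$, and at most two are live at once. A set containing $z$ with one of these cores is live exactly when its height $p$ is at least $a$. Its key then begins with $(1,\min\{p,A\})$. So current sets at heights $a,\dots,A$ are undominated, and the claims follow.

At the end of the start-up, (i) and (ii) hold by (R3). From then on the stray is lighter than every set containing $z$, so there is always a stray missing $z$.

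**[Neutral period $j$]** An offspring of $\langle t,p\rangle$, or of a stray whose life began from $\langle t,p\rangle$, has at most $3k$ core elements outside $Y_t$. By Lemma 1, it contains no path set of index above $t+7k$. An offspring of a stray whose life began in the start-up contains no path set of index at least $2s$, by (R0).

So only indices up to $\theta+7k<T_{j+1}$ can occur. They are all capped, by (ii) and because there are no drops in $[b_j,T_{j+1}]$. By Lemma 3, every accepted live offspring is admissible. If its parent is inactive, its height is below $a$, so its index is at most $b_j$.

**[Critical period $j$]** First consider a live offspring of an inactive member or of the stray. It has height below $a$, where for the stray we use (R2). Its key is therefore attained at some index $b_i$. We claim that $b_i\le\theta$.

By the index bounds just given, the only possible exception is a stray whose life began from $\langle t,p\rangle$ with $b_j-7k\le t\le\theta<b_j$. Such a life began in the present critical period, from an active parent. By (R2), the stray and its live offspring then have cores inside $Y_t$, which does not contain $Y_{b_j}$. This proves the claim. Since $b_i$ is capped, the offspring is admissible or dominated.

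Next consider a live offspring of an active member $\langle t,p\rangle$. By (R2), its core differs from $Y_t$ in at most one element.

- Suppose the core is a path set $Y_{t'}$. Then $t'\le t+1$, and the key is attained at index $t'$. By Lemma 3, the offspring is admissible or dominated unless $t'$ is uncapped. In that case $t'\ge\theta$ is a drop, and an inadmissible offspring has height above $A$, as (i) allows.
- Otherwise the core is $Y_t\cup\{v\}$. The archive was settled, so $t$ is capped and its cap is lighter than the offspring. If $t$ is odd, this cap has the largest possible key. If $t$ is even, the core has $s+1$ elements and contains no odd path set. In both cases the cap dominates the offspring.

This proves (i) and (iii).

**[Survival]** Of two live members with the same parity and height, the one with the later index would weakly dominate the other. So there is at most one for each parity and height, and at most one above height $A$. This gives the claims about line 4 and the number of active members.

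Compare an admissible $\langle\theta,p\rangle$ with the other live members. Those of the same parity have at least its core weight, so they are heavier or have smaller keys. If $\theta$ is even, odd members are heavier. If $\theta$ is odd, even members have smaller keys. Thus $\langle\theta,p\rangle$ is undominated.

Finally, $\theta$ is capped in a settled archive, and hence before it increases in a critical period. An index $t$ that is not a drop is capped whenever $t-2$ is. For (ii), it remains to show that caps persist. An odd cap can be replaced only by a set with the same key and no larger $f$. The same holds for an even cap. Indeed, let $t$ be the largest odd index at most $\theta$. Odd members have core weight at least $\omega(Y_t)$, while the even cap has core weight at most $\omega(Y_{\max\{t-1,0\}})<\omega(Y_t)$. □

**Lemma 5.** *Let $w\le h\le2n^{0.6}$. If all live members have height at most $a+h$, then within expected time $O(h)$ the archive is filled or the current core changes. If the stray also has height at most $a+h$, then within expected time $O(h)$ the archive is settled or a control mutation occurs.*

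*Proof.* A member with height in $[n/3,3n/5]$ adds a single element of $D$ at rate at least $1/9$, and likewise deletes one. Some live current set has height at least $a-k$. If it is above $A$, it is replaced only by sets of no greater height, and descends to $A$. By Lemma 4, occupied admissible heights stay occupied. So $O(h)$ such moves fill the archive.

Without control mutations, the current core changes at most once, and only in the start-up. There, once the archive is filled, expected time $O(1)$ suffices to generate a current set of height $a-1$. After that there is a stray which misses $z$ or has at most the current core weight. After the start-up this is always so. The height of the stray then cannot increase, except through replacement by an offspring of an inactive member, which has height below $a-2k$. It falls below $a-2k$ in expected time $O(h)$. □

A settled archive stays settled until the next control mutation. Also, after the first settling all live members have height at most $A+k$, so filling takes expected time $O(w)$.

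Call a maximal time interval with constant $\theta$ a *step*. A *probe* is a mutation that deletes $z$ from a current set and flips nothing else.

**Lemma 6.** *From any state after the start-up, the expected remaining duration of the step is at most $3n/w$. If $\theta\ge2s$, the expected increase of $\theta$ per unit time is at most $4w/n$, and the step is completed without a probe with probability at most $12/13$.*

*Proof.* In a filled archive, advances to $\theta+1$ and probes each occur at rate at least $w/(en)$. The expected duration is thus at most $O(w)+en/w\le3n/w$.

Let $\theta\ge2s$. A live parent that flips just one element of $C$ can increase $\theta$ only by one, and only by flipping one particular element. This has total rate at most $3w/n$. Any other increase requires two flips in $C$ in an active member, or a flip of $z$ in the stray. These have total rate at most $3w|C|^2/n^2+1/n\le2/n$.

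Hence the drift of $\theta$ and the rate at which the step ends are both at most $(3w+14k)/n\le4w/n$. The step ends before the archive is filled with probability $O(w^2/n)$. Afterwards, it ends before a probe with probability at most $4/(4+1/e)<0.92$. □

**Lemma 7.** *The observation ends in a violation with probability $o(1)$.*

*Proof.* For each condition, we bound the probability that it is the first to fail.

**[R1]** The probability is at most $n^32^k/k!=o(1)$.

**[R2]** Control mutations occur at rate at most $\nu=3w|C|/n=O(k^{27}/n)$.

At time 0 and at the beginning of each critical period, all heights are at most $a+2n^{0.6}$. For the stray, this holds because a life begins at height at most $A+k$, and the height increases only when an element of $C$ is deleted. By (R4), this happens at most $|C|+k$ times. By Lemma 5, the probability that a control mutation precedes settling on one of these occasions is $O(m\nu n^{0.6})=o(1)$.

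In a settled archive, the next control mutation shrinks the start-up core or advances $\theta$ with probability at least $w/(en\nu)=\Omega(1/|C|)$. The start-up and critical periods contain $O(|C|+ms)=O(|C|)$ such changes. They therefore contain $O(k^{48})$ control mutations in expectation.

Each of these flips a second element of $C$ with probability $O(k^{24}/n)$. By Lemma 5, it is followed by another before settling with probability $O(\nu w)=O(k^{30}/n)$. The total is $O(k^{78}/n)=o(1)$.

**[R3]** Fix $v\in X_0\cap(C\setminus C_0)$. Say that $v$ is *cleared* when a control mutation deletes it from a live member and leaves height at least $a$. Clearing $z$ gives a stray missing $z$ from then on. Clearing any other $v$ removes it from the current core permanently.

Consider a settled archive whose current core has $i>s+1$ elements of $C_0$. Such elements are deleted from live members at total rate at most $i(w+2)/n$. If $v$ is not yet cleared, the members of height at least $a+k$ clear it at rate at least $0.9(w+2)/n$. So $v$ remains uncleared until $i=s+1$ with probability at most
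$$\prod_{s+2\le i\le k^{24}/3}\frac{i}{i+0.9}=O\big((s/k^{24})^{1/2}\big)=O(k^{-10.5}).$$
There are at most $k^{10}+1$ choices of $v$.

**[R4]** First consider the initial $n/100$ time units of a life. With probability $1-e^{-\Omega(n)}$, the stray mutates at most $n/50$ times. These mutations flip marked bits at most $s/50$ times in expectation, and more than $s/8$ times with probability $e^{-\Omega(s)}$.

An accepted mutation that adds an element of $C$ to the stray must flip at least two elements of $C$. For one mutation, let $J$ be its number of flips in $C$ if this is at least two, and 0 otherwise. Then
$$\mathbb E[k^J]\le1+\sum_{i\ge2}(k|C|/n)^i\le1+1/n.$$
By Markov's inequality, the sum of $J$ over at most $n$ mutations exceeds $k$ with probability at most $ek^{-k}$. These bounds remain $o(1)$ when summed over at most $n^32^k$ lives.

It remains to show that no life reaches age $n/100$. The following three statements hold with probability $1-o(1)$.

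1. *The start-up lasts less than $n/200$.* A filled archive deletes one of the $i$ elements of $C_0$ in its core at rate at least $iw/(en)$. By Lemma 5, the expected duration is $O(n^{0.6}+|C|w+(n/w)\log n)=o(n)$.
2. *Any $17s$ consecutive steps last less than $n/200$.* That time contains $83s$ intervals of length $6n/w$. By Lemma 6 and Markov's inequality, each completes a step with conditional probability at least $1/2$. The failure probability is $e^{-\Omega(s)}$ for each of the $O(smL)$ starting steps.
3. *The index $\theta$ never crosses an interval $[8s\ell-6s,8s\ell]$, $\ell\ge1$, without a probe.* By Lemma 4(iii), a crossing takes at least $k^2/2$ steps. By Lemma 6, the failure probability is at most $mL(12/13)^{k^2/2}$.

For a life beginning at index $\theta$, put $\ell'=\lceil\theta/(8s)\rceil+1$. For one beginning in the start-up, put $\ell'=1$. Within $17s$ steps, the observation ends or there is a probe with core inside $F_{\ell'}$. The stray still has $s/4$ marked elements in an earlier $F_\ell$. By Lemma 2, the probe's offspring is lighter and ends the life. Hence no life reaches age $n/100$. □

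**Proof of Theorem 1.** Parts 1 and 2 follow from Eq. (2) and the discussion preceding it. For part 3, we count the iterations in neutral period $j$.

The period begins at $\theta=b_j+1$, and $\theta$ must increase by at least $8sL-3s-4\ge4sL$ to complete it. Put $\tau=nL/10^7$. By Lemma 6, the expected increase within time $\tau$ is at most $sL/25$. So the period is completed within time $\tau$ with probability at most $1/100$.

The archive was settled just before the period began, so it contains some $\langle b_j,a-1\rangle$. During the period, no set $\langle b_j,p\rangle$ with $p<a$ is dominated: even members have smaller keys, and odd members have at least its core weight. These sets therefore persist. They extend downwards at rate at least $1/9$ while $p\ge n/3$.

With probability $1-o(1)$, the archive thus has $\Omega(n)$ members by time $n/(2\cdot10^7)\le\tau/2$, if the period lasts that long. The interval from $\tau/2$ to $\tau$ then contains $\Omega(n^2L)$ iterations with probability $1-o(1)$.

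Consequently, for an absolute constant $c>0$, each neutral period is completed in fewer than $cn^2L$ iterations with probability at most $1/100+o(1)$. By Markov's inequality, this happens for more than $m/2$ periods with probability at most $1/50+o(1)$.

Combine this with (R0) and Lemma 7. With probability at least $0.49-o(1)>2/5$, the observation lasts at least
$$\min\{n^32^k,\ cn^2Lm/2\}=\Omega\big(n^2m/(1-\kappa)\big)$$
iterations. Eq. (2) applies to every member during this time, which proves part 3. Eq. (1) gives the matching upper bound. □

Since line 4 deletes nothing during the observation, the lower bound also holds with an unrestricted archive, that is, for GSEMO.

## 5 Exponential Time with a Modular Denominator

Theorem 1 relies on a specially designed $g$. If the curvature may be arbitrarily close to 1, cardinality is enough to slow PORM down.

**Theorem 2.** *For every $\Lambda>1$, there is a monotone submodular $f$ with $\kappa_f<1$ such that, for $g(X)=|X|$, a singleton is optimal and the following holds. With probability $1-2^{-\Omega(n)}$, all solutions held by PORM during its first $2^{\Omega(n)}$ iterations have ratio at least $\Lambda\cdot OPT$.*

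The proof idea is that a small solution quickly produces slightly larger copies of itself. These copies collectively find the next improvement first, and that improvement dominates the smaller solution. The minimum size therefore drifts upwards.

*Proof.* **[The function]** Let $\delta=10^{-6}$ and $M=\lfloor e^{\delta n/200}\rfloor$. Draw $H_1,\dots,H_M\subseteq V$ independently and uniformly, and put $H_0=H_{M+1}=\emptyset$. Define the *level* $\ell(X)$ and two further functions by
$$\ell(X)=\max\{0\le i\le M:|X\cap H_i|\le\delta n/4\},$$
$$q(X)=(n+1)(M-\ell(X))+|X\cap H_{\ell(X)+1}|,$$
$$h(X)=(n+1)q(X)+|X|+B,$$
where $B=\lceil\log_2(2n\Lambda)\rceil$. Then $q$ is monotone, and $h$ is strictly increasing and integer-valued. Fix $v^*\in V$. Put $f(\emptyset)=0$, $f(v^*)=2^{-B}$, and $f(X)=1-2^{-h(X)}$ otherwise.

Every marginal gain at a set $X\not\subseteq\{v^*\}$ lies in $[2^{-h(X)-1},2^{-h(X)})$. Every marginal gain at $\emptyset$ or $\{v^*\}$ is at least $2^{-B}$. So the gain of $v$ at $X$ is at least its gain at $X\cup\{u\}$ whenever $u\ne v^*$. This condition is symmetric in $u$ and $v$, so $f$ is submodular. All gains are positive, so $\kappa_f<1$.

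We have $OPT=2^{-B}$, and every nonempty set other than $\{v^*\}$ has ratio at least $1/(2n)\ge\Lambda\cdot OPT$. Let $S$ be the smallest size in the archive. It suffices to show that $S\ge\delta n$ for $M-1$ iterations.

**[No shortcuts]** With probability $1-2^{-\Omega(n)}$, all of the following hold: $|X_0|>2\delta n$; none of these mutations flips more than $\delta n/4$ bits; and $|V\setminus(H_i\cup H_{i+1})|\ge n/5$ for all $i$.

Consider a modified run in which the level of the $t$-th generated set $X_t$ is computed using only indices $i\le t$. There $X_t$ is independent of every $H_i$ with $i>t$. If $|X_t|\ge3\delta n/4$, a Chernoff bound gives $\Pr[|X_t\cap H_i|\le\delta n/4]\le e^{-\delta n/48}$. Hence, except with probability $M^2e^{-\delta n/48}+2^{-\Omega(n)}=2^{-\Omega(n)}$, the two runs agree and all levels stay below $M$, up to iteration $M-1$ or the first time $S<\delta n$.

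**[Drift]** Fix sets $H_i$ satisfying the size condition above. The archive has at most one member of each size, and $q$ is non-decreasing with size. Let $N$ be the number of members attaining the smallest $q$. With $K=600$, put
$$\Phi=2^{-S}\big(2-\min\{N,K\}/K\big).$$
We sum the expected changes of $\Phi$ over all parents. Dividing by $|P|$ gives the drift.

The potential increases only if the mutation deletes an element and the offspring becomes the smallest member. For a parent of size $x$ losing $d$ elements,
$$\mathbb E\big[2^d\,[d\ge1]\big]=(1+1/n)^x-(1-1/n)^x\le3x/n.$$
The expected increases thus sum to at most
$$\sum_{x\ge S}2^{1-x}\,\frac{3x}n=\frac{12(S+1)}n\,2^{-S}.$$

Suppose $\delta n\le S\le2\delta n$ and all levels are below $M$. The last expression is then at most $25\delta\,2^{-S}$. Let $\ell$ be the common level of the $N$ members with the smallest $q$.

- If $N<K$, one of them has a size $x<S+K$ such that none of them has size $x+1$. Adding to it a single element outside $H_\ell\cup H_{\ell+1}$ preserves $q$ and increases $N$. This has probability at least $1/20$, giving an expected decrease of at least $2^{-S}/(20K)\ge25\delta\,2^{-S}$.
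- If $N\ge K$, at least $K-3$ of them have size at least $S+3$. Each deletes a single element of $H_{\ell+1}$ with probability at least $\delta/(4e)$. The offspring has a new smallest $q$ and removes all members that are no larger, so $\Phi$ at least halves. The expected decreases sum to at least $(K-3)\delta\,2^{-S}/(8e)\ge25\delta\,2^{-S}$.

The drift is therefore non-positive in this range. For $S>2\delta n$ it is at most $24\cdot2^{-2\delta n}$.

Stop the run when $S<\delta n$, when level $M$ occurs, or after $M-1$ iterations. Given $|X_0|>2\delta n$, the expected final potential is at most $24M\,2^{-2\delta n}$. Since $S<\delta n$ implies $\Phi\ge2^{-\delta n}$, this outcome has probability at most $24M\,2^{-\delta n}=2^{-\Omega(n)}$. By averaging, some fixed choice of the $H_i$ has total failure probability $2^{-\Omega(n)}$. □

Both theorems use the random start of PORM. From $\emptyset$, it finds the best singleton in $O(n^2)$ expected iterations, by the second phase of the analysis in [Qian *et al.*, 2017]. That change restores the guarantee of GreedRatio quickly, but it need not restore the quality of GreedRatio's output.

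**Corollary 1.** *For every $\Lambda>1$, there is a strictly increasing $g$, not required to be submodular, such that GreedRatio minimizes $|X|/g(X)$ exactly, while PORM started from $\emptyset$ needs $2^{\Omega(n)}$ iterations to obtain a ratio below $\Lambda\cdot OPT$, with probability $1-2^{-\Omega(n)}$.*

*Proof.* Put $g(X)=(n\Lambda)^{-h(V\setminus X)}$ for $X\ne\emptyset$. Every nonempty proper subset has ratio at least $\Lambda$ times that of $V$, and GreedRatio reaches $V$. Taking complements turns the run of PORM into the run in Theorem 2, started from $V$. That proof needs only a start with more than $2\delta n$ elements that is independent of the $H_i$. It therefore shows that $V$ is not found. □

## 6 Conclusion

We have shown that the running time bound of Qian *et al.* [2017] for PORM cannot be improved by more than a constant factor, for general monotone $g$ and throughout the parameter ranges of Theorem 1. Its dependence on the curvature and on the range of $f$ reflects real behavior: other members of the archive can repeatedly undo the progress of the lightest solution. A faster guarantee in these ranges requires changing the algorithm, for example by initializing it with $\emptyset$.

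Our constructions are asymptotic, and we have not optimized the exponent $0.01$. Theorem 2 rules out a polynomial bound in $n$ alone even for modular $g$, but the exact dependence on $\kappa_f$ for modular or submodular $g$ remains open.
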